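\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}
\newtheorem*{ex}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Complexity of Restricted Chebyshev Polynomials\\ for Unions of Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-15mm}
\begin{abstract}
A restricted Chebyshev polynomial for a set $K$ has least max-norm on $K$ among the monic polynomials of degree $N$ whose roots all belong to $K$. When $K$ consists of $L$ intervals, Foucart and Lasserre approach it through a relaxation made of $2^{L-1}$ semidefinite programs. We prove that, for rational endpoints, computing the least norm to a requested number of bits is NP-hard, and that the same holds for the relaxation. Under the Exponential Time Hypothesis, both tasks need time exponential in $L$, even if $N=O(L)$ and only $O(\sqrt L)$ correct bits are requested. This number of bits is optimal up to a factor $O(\sqrt{\log L})$: we give an algorithm that achieves relative error $2^{-B}$ in time $2^{O((B+\log 2N)^2\log 2N)}$ times a polynomial in the input size.
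\end{abstract}

\section{Introduction}

Let $K$ be a finite union of compact intervals, normalized so that
\begin{equation}\label{K}
K=\bigcup_{\ell=1}^L[a_\ell,b_\ell],\qquad -1=a_1<b_1<a_2<\cdots<a_L<b_L=1,
\end{equation}
and write $\|P\|_K=\max_{x\in K}|P(x)|$. An $N$th \emph{restricted Chebyshev polynomial} for $K$ is a minimizer in
\begin{equation}\label{r}
r_N^K=\min\big\{\|P\|_K:\ P(x)=(x-\xi_1)\cdots(x-\xi_N),\ \ \xi_1,\ldots,\xi_N\in K\big\}.
\end{equation}
Its roots form a system of interpolation nodes in $K$ with smallest possible node polynomial. The numbers $(r_N^K)^{1/N}$ converge to the logarithmic capacity of $K$, see \cite[Section 5.5]{Ran}.

If the condition on the roots is dropped, the problem becomes convex, and Foucart and Lasserre \cite[Section 2]{FL} express it as one semidefinite program. To handle the roots, they pass to the following relaxation over real polynomials:
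\begin{equation}\label{s}
s_N^K=\min\big\{\|P\|_K:\ P(x)=x^N+\cdots\ \text{changes sign on none of the gaps }[b_\ell,a_{\ell+1}]\big\}\le r_N^K .
\end{equation}
They solve one semidefinite program for each of the $2^{L-1}$ choices of signs on the gaps, and then test whether the best polynomial found has its roots in $K$. This raises two questions. Can the exponential enumeration be avoided? And what can be guaranteed when the test fails, as it does in the example opening Section~\ref{SecUp}?

To make these questions precise, we take the endpoints in \eqref{K} to be rational, and we define the input size $n$ as their total binary length plus $N$. Algorithms are deterministic and time is counted in bit operations. For an integer $B\ge1$, a \emph{$B$-bit estimate} is a rational number $\widetilde r$ such that
\begin{equation}\label{est}
(1+2^{-B})^{-1}\,s_N^K\le\widetilde r\le(1+2^{-B})\,r_N^K .
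\end{equation}
An approximation of either \eqref{r} or \eqref{s} qualifies, so a lower bound for this task applies to both problems. We use the Exponential Time Hypothesis (ETH) in the following form, equivalent to the usual one by \cite{IPZ}: for some $c_0>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{c_0m})$.

Section~\ref{SecLow} answers the first question negatively. We show that producing a $B$-bit estimate is NP-hard and that, under ETH, there is a constant $c>0$ for which it cannot be done in time
\begin{equation}\label{low}
2^{c\,(L+N+B^2)}\,n^{O(1)} .
\end{equation}
Under ETH, the exponential dependence on $L$ in \cite{FL} is therefore unavoidable for every method. The square on $B$ says more: the obstruction is already present at $O(\sqrt L)$ bits, and no algorithm reaches relative error $\eps$ in time polynomial in $n$ and $1/\eps$. To obtain this square, we encode $m$ clauses using only $O(\sqrt m)$ bits of accuracy. Small displacements of the roots act on the values of a polynomial through a Cauchy matrix, and we exploit the fact that a Cauchy matrix with integer nodes, once its denominators are cleared, is sparse modulo each large prime factor of the common denominator.

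Section~\ref{SecUp} answers the second question. For every $K$ and $N$, we compute a monic polynomial of degree $N$, with all its roots in $K$ and with norm at most $(1+2^{-B})r_N^K$, in time
\begin{equation}\label{up}
2^{O((B+\log 2N)^2\log 2N)}\,n^{O(1)} .
\end{equation}
This is quasi-polynomial in $n$ and $1/\eps=2^B$, and it shows that the power $B^2$ in \eqref{low} cannot be replaced by a higher one. When $N$ is polynomially bounded in $L$, the two results locate the onset of exponential cost: any $B=o(\sqrt{L/\log L})$ is achievable in time $2^{o(L)}n^{O(1)}$, whereas under ETH a large enough constant multiple of $\sqrt L$ is not.

We know of no earlier hardness result for \eqref{r} or \eqref{s}. The nearest ones concern exact algebraic conditions, namely polynomial reconstruction \cite{GRS} and the selection, from a finite set, of roots with prescribed power sums \cite{GGG}. Our algorithm combines two known ideas: the multipole expansions of Greengard and Rokhlin \cite{GR}, and dynamic programming over rounded data as in \cite{IK}.

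\section{The lower bound}\label{SecLow}

The reduction from satisfiability goes through systems of inequalities
\begin{equation}\label{Cauchy}
\sum_{i=1}^{\nu}\frac{d_i\,u_i}{z_j-g_i}\le\tau_j,\qquad j=1:\kappa,
\end{equation}
with rational data and unknowns $u_1,\ldots,u_\nu\in\{0,1\}$. Given an integer $H\ge100$, we call \eqref{Cauchy} a \emph{Cauchy system of height $H$} if
\begin{itemize}
\item the $\nu+\kappa$ points $g_i$, $z_j$ are at mutual distances at least $1/H$, and the smallest and the largest of them are among the $z_j$;
\item $\nu$, $\kappa$, $|g_i|$, $|z_j|$, $|\tau_j|$, $|d_i|$, and $1/|d_i|$ are all at most $H$.
\end{itemize}
The system is \emph{nearly solvable} if it has a solution after each $\tau_j$ is increased by $1/H$.

We first turn such a system into a union of short intervals. Each interval will hold one root of a good polynomial. There will be $\nu$ further roots, the $i$th of which must choose between two intervals close to $g_i$.

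\begin{prop}\label{PropGeom}
From a Cauchy system of height $H$, one can construct in polynomial time a set $K$ as in \eqref{K} with $L=2\nu+\kappa$ and a rational number $t>0$ such that, for $N=L+\nu$,
\begin{enumerate}
\item[(a)] if the system is solvable, then $r_N^K\le t$;
\item[(b)] if $s_N^K\le(1+H^{-12})\,t$, then the system is nearly solvable.
\end{enumerate}
\end{prop}

\begin{proof}
We ignore the normalization $a_1=-1$, $b_L=1$, since a rational affine change of variable multiplies $r_N^K$ and $s_N^K$ by the same known rational factor. Set
$$
\eta=H^{-9},\qquad \eps=H^{-11},\qquad \sigma=H^{-13},\qquad \rho=H^{-C_0L},\qquad t=(1+\eps)\rho,
$$
where the integer $C_0$ is a sufficiently large absolute constant. Let $g_i'=g_i-\eta d_i$, and let $X$ consist of the $L$ points $g_i$, $g_i'$, $z_j$. Their mutual distances are at least $H^{-10}$. With $G(x)=\prod_i(x-g_i)$ and $W(x)=\prod_{\xi\in X}(x-\xi)$, define
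$$
\beta(g_i)=\beta(g_i')=2\eta H\,|G'(g_i)|,\qquad \beta(z_j)=(1+\eta\tau_j+\eps)\,|G(z_j)|,
$$
and
$$
K=\bigcup_{\xi\in X}[\xi-h_\xi,\xi+h_\xi],\qquad\text{where}\quad h_\xi=\frac{\rho}{\beta(\xi)\,|W'(\xi)|}.
$$
All these numbers are rational and computable in polynomial time.

We write $O^*(a)$ for a quantity of modulus at most $H^{CL}a$, with $C$ absolute and independent of $C_0$. The numbers $\beta(\xi)$, $W'(\xi)$, and their reciprocals are $O^*(1)$. Hence $h_\xi=O^*(\rho)$, so that $h_\xi<\sigma$ for large $C_0$ and the intervals are disjoint. By Lagrange interpolation, the coefficients of a polynomial $R$ of degree less than $L$ are $O^*(\max_X|R|)$. For $Q$ of degree $\nu<L$, put $\mu(Q)=\max_{\xi\in X}|Q(\xi)|/\beta(\xi)$. Since $W(\xi)=0$, Taylor's formula gives
\begin{equation}\label{Taylor}
(WQ)(\xi+\theta h_\xi)=\sgn(W'(\xi))\,\theta\rho\,\frac{Q(\xi)}{\beta(\xi)}+O^*\big(\rho^2\mu(Q)\big),\qquad \xi\in X,\quad|\theta|\le1 .
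\end{equation}

(a) Given a solution of \eqref{Cauchy}, let $Q(x)=\prod_i(x-g_i+\eta d_iu_i)$. Its roots belong to $X$, and
$$
0<\frac{Q(z_j)}{G(z_j)}=\prod_i\Big(1+\frac{\eta d_iu_i}{z_j-g_i}\Big)\le e^{\eta\tau_j}\le1+\eta\tau_j+\eps .
$$
For $\xi\in\{g_i,g_i'\}$, we have
$$
|Q(\xi)|\le\eta H\prod_{l\ne i}\big(|g_i-g_l|+2\eta H\big)\le\eta H\,|G'(g_i)|\,(1+2\eta H^2)^H\le\beta(\xi).
$$
Thus $\mu(Q)\le1$, and \eqref{Taylor} yields $r_N^K\le\|WQ\|_K\le\rho+O^*(\rho^2)\le t$.

(b) Let $P$ be a minimizer in \eqref{s}, so that $\|P\|_K\le(1+2\eps)\rho$. Write $P=WQ+R$ with $Q$ monic of degree $\nu$ and $\deg R<L$. As $R=P$ on $X$, the coefficients of $R$ are $O^*(\rho)$, and therefore $R(\xi+h_\xi)-R(\xi-h_\xi)=O^*(\rho^2)$. Evaluating $P(\xi+h_\xi)-P(\xi-h_\xi)$ by means of \eqref{Taylor}, we find
$$
\mu(Q)\le1+2\eps+O^*(\rho)\,(1+\mu(Q)),\qquad\text{hence}\qquad\mu(Q)\le1+3\eps .
$$
In particular,
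$$
\frac{Q(x)}{G(x)}=1+\sum_i\frac{c_i}{x-g_i},\qquad\text{with}\quad|c_i|=\frac{|Q(g_i)|}{|G'(g_i)|}\le3\eta H .
$$
Fix $i$ and set $x_\pm=g_i-c_i\pm\sigma$. Then
\begin{equation}\label{signs}
\frac{Q(x_\pm)}{\prod_{l\ne i}(x_\pm-g_l)}=\pm\sigma+(x_\pm-g_i)\sum_{l\ne i}\frac{c_l}{x_\pm-g_l}.
\end{equation}
Because $|x_\pm-g_i|\le4\eta H$ and $|x_\pm-g_l|\ge1/(2H)$, the last term has modulus at most $24\eta^2H^4\le\sigma/2$.

Suppose that $g_i-c_i$ is farther than $2\sigma$ from both $g_i$ and $g_i'$. The interval $[x_-,x_+]$ is then farther than $\sigma$ from $X$ and lies between the extreme points of $X$, so it is contained in a gap of $K$. By \eqref{signs}, the values $(WQ)(x_\pm)$ have opposite signs and modulus at least $\sigma^{L+1}(2H)^{-\nu}/2$. For large $C_0$, this exceeds $|R(x_\pm)|=O^*(\rho)$. So $P$ changes sign on a gap, a contradiction.

Consequently, there are $u_i\in\{0,1\}$ with $|c_i-\eta d_iu_i|\le2\sigma$ for all $i$. For each $j$, we obtain
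$$
1+\eta\sum_i\frac{d_iu_i}{z_j-g_i}\le\frac{Q(z_j)}{G(z_j)}+2\sigma H^2\le(1+3\eps)(1+\eta\tau_j+\eps)+2\eps\le1+\eta\tau_j+7\eps .
$$
Since $7\eps/\eta\le1/H$, the system is nearly solvable.
\end{proof}

It remains to encode $m$ clauses in a Cauchy system of height $2^{O(\sqrt m)}$. Truth values will be transmitted along the edges of the following graph. For a positive integer $q$, let $k=2000q$ and
$$
V_0=\{2,4,\ldots,k\},\qquad V_1=\{3k+1,3k+3,\ldots,4k-1\}.
$$
Join $g\in V_0$ to $z\in V_1$ by an edge $e$ when $p_e=z-g$ is prime. Note that $2k<p_e<4k$. The $9q$ smallest elements of $V_0$ and the $q$ smallest elements of $V_1$ are called \emph{terminals}.

We need a localized form of Vinogradov's three primes theorem, which is a special case of \cite[Corollary 1.7 and formula (1.8)]{GT}. Uniformly in $g\in V_0$ and $z\in V_1$, the number of integer points $(g',z')\in[1,k]\times[3k,4k]$ for which $z'-g$, $z'-g'$, and $z-g'$ are all prime is, as $k\to\infty$,
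\begin{equation}\label{Vin}
\big(\mathfrak S(z-g)+o(1)\big)\frac{k^2}{\ln^3k},\qquad
\mathfrak S(h)=\prod_{p\mid h}\Big(1-\frac1{(p-1)^2}\Big)\prod_{p\nmid h}\Big(1+\frac1{(p-1)^3}\Big).
\end{equation}
For odd $h$, one has $\mathfrak S(h)\ge2\prod_{p>2}(1-(p-1)^{-2})>1.3$. The next lemma follows from this count by derandomized routing in the manner of Raghavan \cite{Rag}.

\begin{lem}\label{LemRoute}
There is a constant $q_0$ such that, for $q\ge q_0$, one can connect every terminal of $V_0$ to every terminal of $V_1$ by a path of three edges in such a way that each edge belongs to at most $\log_2k$ of the paths. The paths can be found in time polynomial in $q$.
\end{lem}

\begin{proof}
Discarding in \eqref{Vin} the $O(k)$ points with $g'=g$ or $z'=z$, we see that, for large $q$, each pair of terminals $(g,z)$ is connected by at least $k^2/\ln^3k$ paths $g,z',g',z$. By the prime number theorem, each vertex has at most $2k/\ln k$ neighbors, of which at most $k/(50\ln k)$ are terminals. A given edge can occupy three positions in a path, so it belongs to at most
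$$
3\cdot\frac{2k}{\ln k}\cdot\frac{k}{50\ln k}=\frac{0.12\,k^2}{\ln^2k}
$$
three-edge paths between terminals. Choose one path for each pair, uniformly and independently, and let $c_e$ count the chosen paths containing $e$. This is a sum of independent Bernoulli variables with $\mathbb E\,c_e\le0.12\ln k$. Hence $\mathbb E\,8^{c_e}\le\exp(7\,\mathbb E\,c_e)\le k$ and $\mathbb E\sum_e8^{c_e}\le k^3$.

Now fix the paths one after another, each time minimizing the conditional expectation of $\sum_e8^{c_e}$. By independence, this expectation is an explicit sum of products, computable in polynomial time. At the end, $8^{c_e}\le k^3$ for every $e$.
\end{proof}

\begin{prop}\label{PropSat}
From a 3-CNF formula with $m$ clauses, one can construct in polynomial time a Cauchy system with $\nu=O(m)$, $\kappa=O(\sqrt m)$, and height $2^{O(\sqrt m)}$, which is solvable if the formula is satisfiable and not nearly solvable otherwise.
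\end{prop}

\begin{proof}
We allow clauses with fewer than three literals, and we may assume that each variable occurs in at most three clauses. Indeed, replacing the occurrences of a variable by new variables linked in a cycle of implications at most quadruples $m$, see \cite{Tov}. Take $q=\max\{q_0,\lceil\sqrt m\rceil\}$.

\medskip\noindent\emph{Step 1: placing the formula on the graph.}
Divide the clauses into $q$ groups of at most $q$ clauses, one group for each terminal of $V_1$. Each variable shares a group with fewer than $9q$ other variables. We can thus assign the variables greedily to the terminals of $V_0$ so that variables sharing a group receive different terminals. (This is a variant of harmonious coloring, used for ETH lower bounds in \cite{ALSZ}.) For each variable and each group in which it occurs, route the variable along the path of Lemma~\ref{LemRoute} between their terminals. No path serves two variables, so each edge carries at most $\log_2k$ variables.

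At every vertex lying on a route of a variable, introduce a bit, called a copy of that variable. For each edge $e$, order the variables it carries. For an endpoint $a$ of $e$, let $F_{e,a}\in[0,k)$ be the integer whose binary digits are their copies at $a$, in this order. For each clause in the group of a terminal $z$, introduce two more bits $u,u'$ and the affine form
$$
f=(\text{number of literals of the clause made true by the copies at }z)-1-u-u'\in[-3,2].
$$
If $f_0,f_1,\ldots$ are the forms of the group, put $\Phi_z=\sum_j4^jf_j$. Then $|\Phi_z|<4^q$, and $\Phi_z=0$ exactly when all $f_j$ vanish. Put $\Phi_z=0$ for the other $z\in V_1$. The routes of a given variable all start at the same terminal, so their union is connected. It follows that the formula is satisfiable if and only if the bits can be chosen so that
\begin{equation}\label{Sys1}
F_{e,g}=F_{e,z}\quad\text{for all edges }e=\{g,z\},\qquad\Phi_z=0\quad\text{for all }z\in V_1.
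\end{equation}

\medskip\noindent\emph{Step 2: equations with a Cauchy matrix.}
From now on, $g$ ranges over $2,4,\ldots,4k$ and $z$ over $1,3,\ldots,4k+1$. Let $\Lambda=\mathrm{lcm}(1,\ldots,4k)$, which is $2^{O(k)}$ by Chebyshev's estimate, and let $\Pi$ be the product of the primes in $(2k,4k)$. With new integer unknowns $w_{4k}$ and $w_z$, define
$$
y_g=\begin{cases}4^q\sum_{e\ni g}(\Lambda/p_e)F_{e,g},&g\in V_0,\\[1mm] 4^qw_{4k},&g=4k,\\[1mm] 0,&\text{otherwise,}\end{cases}
$$
and
$$
v_z=\begin{cases}\Phi_z+4^q\big(\sum_{e\ni z}(\Lambda/p_e)^2F_{e,z}+\Pi\, w_z\big),&z\in V_1,\\[1mm] w_z,&\text{otherwise,}\end{cases}
\qquad\quad
\widehat y_z=\sum_g\frac{\Lambda}{z-g}\,y_g .
$$
All the coefficients $\Lambda/(z-g)$ are integers. We claim that a choice of bits satisfies \eqref{Sys1} if and only if the new unknowns can be chosen so that
\begin{equation}\label{Sys2}
\sum_gy_g=0,\qquad v_z=\widehat y_z\quad\text{for all }z .
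\end{equation}
The first equation merely determines $w_{4k}$, and the equation for $z\notin V_1$ merely determines $w_z$. For $z\in V_1$, reduction modulo $4^q$ forces $\Phi_z=0$. Once this holds, a suitable $w_z$ exists if and only if, for each prime $p\in(2k,4k)$,
\begin{equation}\label{cong}
\sum_{e\ni z}(\Lambda/p_e)^2F_{e,z}\equiv\sum_g\frac{\Lambda}{z-g}\cdot\frac{y_g}{4^q}\pmod p .
\end{equation}
For $1\le|a|\le4k$, the integer $\Lambda/a$ is divisible by $p$ exactly when $|a|\ne p$. Since $z+p>4k$, only $g=z-p$ can contribute to the right-hand side. If $z-p\notin V_0$, both sides vanish modulo $p$. If $g=z-p\in V_0$, then $e=\{g,z\}$ is an edge, and it is the only edge at $g$ or at $z$ with $p_e=p$. In this case, \eqref{cong} reads $(\Lambda/p)^2F_{e,z}\equiv(\Lambda/p)^2F_{e,g}$. As $0\le F_{e,z},F_{e,g}<p$, this means $F_{e,z}=F_{e,g}$, and the claim is proved.

In any solution of \eqref{Sys2}, the new unknowns have modulus $2^{O(k)}$. We may therefore replace each of them by $-2^s+\sum_{j=0}^s2^ju_j$, with $s=O(k)$ and new bits $u_j$. The $y_g$ and $v_z$ are now affine forms in $O(k^2)=O(m)$ bits, with integer coefficients of modulus $2^{O(k)}$, and \emph{no bit occurs in two of these forms}. Bits occurring in none are discarded.

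\medskip\noindent\emph{Step 3: from equations to inequalities.}
Consider the positive integers $\lambda_{2j+1}=\binom{2j}{j}\binom{4k-2j}{2k-j}\le4^{2k}$, $j=0:2k$. Comparing residues shows that
$$
\sum_z\frac{\lambda_z}{x-z}=4^{2k}\,\frac{\prod_g(x-g)}{\prod_z(x-z)} .
$$
This function vanishes at each $g$, so $\sum_z\lambda_z\widehat y_z=0$ for every choice of bits. Let $M=2^{O(k)}$ be an integer larger than $4^{2k}$, than the number of bits, and than the sum of the moduli of all coefficients, constant terms included, of all the forms $\Lambda y_g$ and $\lambda_zv_z$. Then \eqref{Sys2} is equivalent to
\begin{equation}\label{Sys3}
\widehat y_z-v_z\le0\quad\text{for all }z,\qquad\Sigma:=M^2\sum_g\Lambda y_g+\sum_z\lambda_zv_z=0 .
\end{equation}
Indeed, \eqref{Sys2} implies \eqref{Sys3} by the identity just observed. Conversely, since $|\sum_z\lambda_zv_z|<M$, the equation $\Sigma=0$ forces both of its sums to vanish. Then $\sum_z\lambda_z(v_z-\widehat y_z)=0$, and each term of this sum is nonnegative, hence zero.

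The integers $\widehat y_z-v_z$ and $\Sigma$ can be read off the single rational function
$$
E(x)=\sum_g\frac{\Lambda y_g}{x-g}+\sum_z\frac{M^{-2}\lambda_zv_z}{x-z-M^{-2}\lambda_z}.
$$
At $x=z$, the first sum is $\widehat y_z$, the term of index $z$ in the second sum is $-v_z$, and the remaining terms add up to at most $1/M$ in modulus. Expand the numerators, so that each bit appears in exactly one fraction. Shift the pole of the fraction containing the $i$th bit by $iM^{-10}$, and call the resulting function $\widetilde E$. The shifts are at most $M^{-9}$ and the original poles are at distance at least $M^{-2}$ from each $z$, so $|\widetilde E(z)-E(z)|\le M\cdot M^{-9}\cdot2M^4$. Moreover, every pole $a$ of $\widetilde E$ satisfies $|a|\le M$, so that $|M^5/(M^5\mp a)-1|\le2M^{-4}$. For every choice of bits, we conclude that
\begin{equation}\label{read}
\big|\widetilde E(z)-(\widehat y_z-v_z)\big|\le\frac2M<\frac13,\qquad
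\big|M^7\widetilde E(\pm M^5)\mp\Sigma\big|\le\frac2M<\frac13 .
\end{equation}
The required system is
$$
\widetilde E(z)\le\frac13\quad\text{for all }z,\qquad\widetilde E(\pm M^5)\le\frac1{3M^7}.
$$
With the constant terms moved to the right, it is a Cauchy system of height $H=M^{10}$ with $\kappa=2k+3$. Indeed, its points are $M^{-10}$-separated, the extreme ones are $\pm M^5$, and one has $M^{-2}\le|d_i|\le M$ and $|\tau_j|\le M^3+1$.

By \eqref{read}, every solution of \eqref{Sys3} solves this system. Conversely, suppose that some bits solve it with the right-hand sides increased by $1/H$. By \eqref{read}, the integers $\widehat y_z-v_z$, $\Sigma$, and $-\Sigma$ are then all less than $1$, which is \eqref{Sys3}.
\end{proof}

Propositions~\ref{PropGeom} and~\ref{PropSat} together give the following unconditional statement.

\begin{thm}\label{ThmLow}
There are an absolute constant $C$ and a polynomial-time algorithm that transforms a 3-CNF formula with $m$ clauses into a set $K$ as in \eqref{K} with rational endpoints, a degree $N$, and a rational number $t>0$, such that $m\le L\le Cm$, $L\le N\le2L$, and
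\begin{align*}
s_N^K\le r_N^K&\le t&&\text{if the formula is satisfiable,}\\
r_N^K\ge s_N^K&>\big(1+2^{-C\sqrt m}\big)\,t&&\text{if it is not.}
\end{align*}
\end{thm}

Here $L\ge m$ because each clause contributes two bits with nonzero coefficients. The complexity bounds announced in the introduction follow at once.

\begin{cor}\label{CorLow}
Given $K$, $N$, and $B$, with $N$ and $B$ written in unary, it is NP-hard to produce a $B$-bit estimate. Under ETH, there is $c>0$ such that no algorithm does so in time $2^{c(L+N+B^2)}n^{O(1)}$, even on inputs with $N\le2L$ and $B=O(\sqrt L)$. In particular, ETH excludes the running times $2^{o(L)}(n+B)^{O(1)}$ and $(2^Bn)^{O(1)}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{ThmLow} and take $B=\lceil C\sqrt m\rceil+2$, so that $(1+2^{-B})^2\le1+2^{-C\sqrt m}$. By \eqref{est}, the formula is satisfiable if and only if $\widetilde r\le(1+2^{-B})t$. This proves NP-hardness. Since $L+N+B^2=O(m)$ and $n=m^{O(1)}$, each of the running times listed, with $c$ small enough, would decide satisfiability in time $O(2^{c_0m})$.
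\end{proof}

\begin{rk}
These are worst-case results. The sets constructed above have endpoints of polynomial binary length, but they contain exponentially short intervals and gaps. We do not claim hardness for sets whose intervals and gaps all have length at least $L^{-O(1)}$.
\end{rk}

\section{The upper bound}\label{SecUp}

Solving \eqref{s}, at whatever cost, does not always solve \eqref{r}.

\begin{ex}
Let $N=3$ and $K=[-1,-0.99]\cup[-0.67,-0.66]\cup[0.66,0.67]\cup[0.99,1]$. On $[-1,1]$, the polynomial $(x+1)(x-\frac12)^2$ takes values in $[0,\frac12]$, so $s_3^K\le0.5$. Now let $P$ be a monic cubic with roots in $K$. By symmetry, we may assume that two roots are at least $0.66$. The third one is at distance at least $0.33$ from one of the points $-1$ and $-0.66$, and there $|P|\ge0.33\cdot1.32^2$. Hence $r_3^K>0.57$.
\end{ex}

We therefore work directly with the roots. In this section, $\eps=2^{-B}$, and $P_S(x)=\prod_{\xi\in S}(x-\xi)$ for a finite multiset $S$. Let $Z\subset K$ be the grid, endpoints included, that divides each interval of $K$ into $D=64N^3/\eps$ equal parts. Both the norm and the roots can be restricted to $Z$ at a small cost.

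\begin{lem}\label{LemGrid}
Every polynomial $P$ of degree at most $N$ satisfies $\|P\|_K\le e^{\eps/8}\|P\|_Z$. Moreover, there is a multiset $S^*$ of $N$ points of $Z$ with $\|P_{S^*}\|_K\le e^{\eps/8}r_N^K$.
\end{lem}

\begin{proof}
On an interval $I$ of $K$, Markov's inequality gives $\|P'\|_I\le2N^2\|P\|_K/|I|$. Each point of $I$ is within $|I|/(2D)$ of $Z\cap I$, so $\|P\|_Z\ge(1-N^2/D)\|P\|_K$. This proves the first assertion.

Suppose that $P$ has a root $\xi\in I$, and let $Q(x)=P(x)/(x-\xi)$. Then $\|Q\|_I\le\|P'\|_I$. If $x$ is within $|I|/N^2$ of $I$, the extremal growth property of the Chebyshev polynomial $T_N$ gives
$$
|Q(x)|\le T_N(1+2/N^2)\,\|Q\|_I\le\cosh(2)\,\|Q\|_I\le4\|Q\|_I .
$$
At every other $x\in K$, we have $|Q(x)|\le N^2\|P\|_K/|I|$ directly. Thus $\|Q\|_K\le8N^2\|P\|_K/|I|$, and moving $\xi$ to a nearest point of $Z\cap I$ multiplies $\|P\|_K$ by at most $1+4N^2/D$. Doing this successively for the $N$ roots of a minimizer in \eqref{r} proves the second assertion.
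\end{proof}

Let $J$ be a nondegenerate interval with endpoints in $Z$, and let $J^+$ be $J$ extended by $|J|/(2N)$ on each side. A multiset of at most $N$ points of $Z$ is called \emph{inner} for $J$ if it is contained in $J$, and \emph{outer} for $J$ if all its points are at distance at least $|J|/N$ from $J$. The empty multiset is allowed. Set
$$
d=B+\lceil2\log_2N\rceil+5,\qquad\delta=4N2^{-d}\le\frac{\eps}{8N}.
$$
Rounded multipole coefficients summarize how either kind of multiset acts on the other side of the endpoints of $J^+$.

\begin{lem}\label{LemSig}
To each inner or outer multiset for $J$, one can attach an integer vector, its \emph{signature}, computable in time $(n+B)^{O(1)}$ and equal to the sum of the signatures of its points. The number of signatures is at most
$$
T=2^{O(d^2\log2N)}\,n .
$$
If $S$ and $S'$ are of the same kind and have the same signature, then they have the same cardinality, and
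\begin{equation}\label{close}
e^{-\delta}|P_S(x)|\le|P_{S'}(x)|\le e^{\delta}|P_S(x)|
\end{equation}
holds for all real $x\notin J^+$ in the inner case and for all $x\in J^+$ in the outer case.
\end{lem}

\begin{proof}
Use an affine coordinate in which $J^+=[-1,1]$. This does not affect \eqref{close} for multisets of equal cardinality. For a root $\xi$ and a point $x$ as in the statement, we have
\begin{align*}
\ln|x-\xi|&=\ln|x|+\ln(1-\alpha\gamma),&&\alpha=\xi,\quad\gamma=1/x,&&\text{in the inner case,}\\
\ln|x-\xi|&=\ln|\xi|+\ln(1-\alpha\gamma),&&\alpha=1/\xi,\quad\gamma=x,&&\text{in the outer case.}
\end{align*}
In both cases, $|\gamma|\le1$ and $|\alpha|\le1-1/(N+2)$. Assign $\alpha$, by a fixed rule, to a piece containing it among the $O(\log2N)$ pieces
$$
\pm[1-2^{-j},1-2^{-j-1}],\qquad0\le j\le\log_2(N+2).
$$
If this piece has center $c$ and half-length $h$, then $1-|c|=3h$. Writing $\alpha=c+h\omega$ with $|\omega|\le1$, we obtain
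\begin{equation}\label{multipole}
\ln(1-\alpha\gamma)=\ln(1-c\gamma)-\sum_{i\ge1}\frac{\omega^i}{i}\Big(\frac{h\gamma}{1-c\gamma}\Big)^i,\qquad\Big|\frac{h\gamma}{1-c\gamma}\Big|\le\frac13 .
\end{equation}
The signature of $\xi$ has one block of $d+1$ coordinates per piece. The block of its own piece is $(\lfloor2^d\omega^i\rfloor)_{i=0:d}$, and the other blocks are zero. In the outer case, we append an integer within $1$ of $2^d\ln|\xi|$, again computed by a fixed rule.

The signature of a multiset thus has $O(d\log2N)$ coordinates of modulus at most $N2^d$, and possibly one more of modulus $O(N2^d(n+B))$, because distinct points of $Z$ are $2^{-O(n+B)}$-separated in the original coordinate. This gives the bound $T$.

If two signatures agree, the coordinates with $i=0$ show that the multisets have the same number $N'$ of points in any given piece. In that piece, their sums of $\omega^i$ differ by at most $N'2^{-d}$ for $i\le d$, and by at most $2N'$ for $i>d$. By \eqref{multipole}, their total sums of $\ln(1-\alpha\gamma)$ differ by at most
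$$
N2^{-d}\sum_{i=1}^d3^{-i}+2N\sum_{i>d}3^{-i}\le2N2^{-d}.
$$
In the outer case, their sums of $\ln|\xi|$ differ by at most $2N2^{-d}$ as well. This proves \eqref{close}.
\end{proof}

The algorithm builds a list $\cL_J$ of multisets for each interval $J=[a,b]$ with $a\le b$ in $Z$, in order of increasing length. The list $\cL_{[a,a]}$ consists of the point $a$ taken with multiplicities $1,\ldots,N$. When $a<b$, it proceeds as follows.
\begin{enumerate}
\item Form a family $\cO_J$ containing one outer multiset for each signature attained by outer multisets. As signatures are additive, this can be done from the empty multiset by adding one point at a time in all possible ways and discarding repeated signatures after each round.
\item Form the \emph{candidates}, i.e., the multisets $S_1\cup S_2$ of cardinality at most $N$ with $S_1\in\cL_{[a,a']}$ and $S_2\in\cL_{[b',b]}$, where $a\le a'<b'\le b$ belong to $Z$. They are inner for $J$.
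\item For each $U\in\cO_J$ and each signature attained by a candidate, put in $\cL_J$ one candidate $S$ that minimizes $\|P_SP_U\|_{Z\cap J^+}$ among the candidates with this signature.
\end{enumerate}
The output is a multiset $S$ that minimizes $\|P_S\|_Z$ among the members of cardinality $N$ of all the lists.

\begin{thm}\label{ThmUp}
For every set $K$ as in \eqref{K} with rational endpoints and all integers $N,B\ge1$, the algorithm returns a multiset $S$ of $N$ rational points of $K$ such that
$$
\|P_S\|_K\le(1+2^{-B})\,r_N^K,
$$
and the rational number $\|P_S\|_Z$ is within a factor $1+2^{-B}$ of $r_N^K$. The running time is $2^{O((B+\log2N)^2\log2N)}\,n^{O(1)}$.
\end{thm}

\begin{proof}
We may assume $T\ge N$. There are at most $|Z|^2$ intervals $J$, with $|Z|=L(D+1)$. For each of them, $|\cO_J|\le T$, $|\cL_J|\le T^2$, and there are at most $|Z|^2T^4$ candidates. All the norms to be compared are rational numbers of length $(n+B)^{O(1)}$ and are computed exactly. The running time is therefore polynomial in $T$, $|Z|$, $n$, and $B$, which is the announced bound.

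To estimate the output, we organize the multiset $S^*$ of Lemma~\ref{LemGrid} into a binary tree of intervals. The top node is the convex hull of $S^*$. A nondegenerate node $J$ is split into two children by removing a longest open interval between consecutive points of $S^*\cap J$. The removed interval has length at least $|J|/N$. The leaves are single points, and there are fewer than $N$ other nodes.

Starting from $S=S^*$, with the leaves regarded as processed, we process the other nodes, children before parents, and modify $S$ along the way. Call a processed node \emph{current} if it has no processed ancestor. We maintain the following property: $S$ has cardinality $N$ and is the union of one member of $\cL_{J'}$ for each current node $J'$. This is true at the start.

Let $J$ be the next node to be processed. Its children are current, so the part $S_J$ of $S$ lying in $J$ is a candidate for $J$. Any other current node is separated from $J$ by the interval removed at their nearest common ancestor, whose length is at least $|J|/N$. The remaining part $V$ of $S$ is thus outer for $J$. Let $U\in\cO_J$ have the signature of $V$, and let $S_J'\in\cL_J$ be the candidate retained for $U$ and for the signature of $S_J$. Replacing $S_J$ by $S_J'$ preserves the property above.

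By \eqref{close}, this replacement multiplies $|P_S|$ by at most $e^\delta$ on $Z\setminus J^+$. On $Z\cap J^+$, the choice of $S_J'$ and two applications of \eqref{close} to $U$ and $V$ give
$$
\|P_{S_J'}P_V\|_{Z\cap J^+}\le e^\delta\|P_{S_J'}P_U\|_{Z\cap J^+}\le e^\delta\|P_{S_J}P_U\|_{Z\cap J^+}\le e^{2\delta}\|P_{S_J}P_V\|_{Z\cap J^+}.
$$
Each step therefore multiplies $\|P_S\|_Z$ by at most $e^{2\delta}$. At the end, we have a multiset of cardinality $N$ that belongs to the list of the top node. The output $S$ is at least as good on $Z$, so Lemma~\ref{LemGrid} yields
$$
r_N^K\le\|P_S\|_K\le e^{\eps/8}\|P_S\|_Z\le e^{\eps/8+2N\delta}\|P_{S^*}\|_Z\le e^{\eps/2}r_N^K\le(1+\eps)\,r_N^K .
$$
Both assertions on the output follow.
\end{proof}

\begin{rk}
On the sets of Theorem~\ref{ThmLow}, with $B=O(\sqrt m)$, the algorithm runs in time $2^{O(m\log m)}$, while ETH forbids $2^{o(m)}$. In this regime, the exponents in the two bounds differ by a single logarithmic factor, and we do not know whether it can be removed. The algorithm serves to delimit the lower bound: its constants are large and it has not been implemented.
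\end{rk}

\end{document}
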